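# Verifying Global Minima in Multiple View Geometry without Convexity: A Sharp Pointwise Test, and a Size-Independent Residual Bound for Regular Open Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** Hartley, Kahl, Olsson and Seo verify that a local minimum of the squared reprojection error is global by proving the cost convex on a region that grows with the total error. We give a test that is evaluated at the stationary point alone. It applies to all sums of squared linear-fractional residuals, needs no depth bounds, and succeeds whenever their verification procedure for such costs does. When the Gauss–Newton matrix is nonsingular, no test using only that matrix, the cost value and the depth functions can do better.

A version applied to small groups of measurements removes the dependence on the total error. Consider open image sequences with bounded track length, comparable point density throughout, and uniformly bounded and rigid local geometry. We prove that a stationary point is the global minimum once each residual is below a threshold independent of the numbers of cameras and points. Such a point exists whenever each measurement error is below a second such threshold. The residual threshold is explicit for known rotations. Under an additional eight-point condition the results hold, with non-explicit thresholds, for calibrated bundle adjustment with unknown rotations. For closed loops, no such residual threshold exists.

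## 1 Introduction

Triangulation, camera resectioning, homography estimation and reconstruction with known rotations all have residuals that are ratios of affine functions. The largest residual can therefore be minimized globally [13]. The sum of squares may have several local minima, and it is normally minimized by iteration. One then wants to know whether the answer is the global minimum.

Hartley and Seo [11], Olsson, Kahl and Hartley [15], and Hartley, Kahl, Olsson and Seo [10] approached this question through convexity. If the candidate has cost $\epsilon^2$, every residual of a better solution is at most $\epsilon$. This confines the solution to a convex region, on which the depths are bounded by linear programming. The main theorem of [10] (Theorem 3 there) turns these bounds into a sufficient condition for convexity. The authors point out two limitations. The region grows with the number of measurements, so the test breaks down on large problems. Unknown rotations are not covered, and are left as an open problem.

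**What is known beyond convexity?** Later certificates mostly come from semidefinite relaxations. Aholt, Agarwal and Thomas [1] gave one for triangulation, which is always tight for two views. Cifuentes [3] gave one that covers linear-fractional residuals, and proved by the stability theory of [4] that it is exact near nondegenerate noise-free data. There are extensions to robust triangulation [9] and to calibrated pose estimation [2]. These stability theorems provide a neighbourhood for each instance, with no control of its size as the problem grows. Han and Yang [8] certify large reconstructions, but for a different cost that uses predicted depths. A condition on the largest residual of a stationary point is known for rotation averaging [6]. We know of no earlier size-independent condition of this kind for reconstruction under reprojection error.

The contributions of this paper are the following.

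- A test $\epsilon\kappa\le1$, where $\kappa$ is computed from first derivatives at the candidate (Theorem 1). It is sharp (Proposition 1), projectively invariant, and strictly stronger than the verification procedure of [10] (Theorem 3).
- A more general test that distributes the residual over groups of measurements (Theorem 2).
- A proof that this test succeeds below an explicit, size-independent residual threshold for regular open sequences (Definition 1) with known rotations (Theorem 4).
- For the same class of sequences, extensions to bounded measurement noise and, under an eight-point condition, to unknown rotations (Theorem 5).

We prove global optimality directly and make no assertion of convexity. Nor do we claim to verify every instance on which a semidefinite relaxation is tight.

## 2 Triangulation – A Test at a Single Point

We introduce the method through triangulation, in notation that also serves for the general problem.

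### 2.1 Problem Description

Camera $i$ has centre $\mathbf C_i$ and measures a unit direction $\mathbf w_i$. Let the two columns of $A_i$ complete $\mathbf w_i$ to an orthonormal basis. The length of $A_i^\top(\mathbf X-\mathbf C_i)/\mathbf w_i^\top(\mathbf X-\mathbf C_i)$ is the tangent of the angular error of $\mathbf X$. The cost thus has the form

$$F(\mathbf X)=\sum_{i=1}^N\|e_i(\mathbf X)\|^2,\qquad e_i(\mathbf X)=\frac{A_i^\top\mathbf X+\mathbf b_i}{d_i(\mathbf X)},\qquad d_i(\mathbf X)=\mathbf c_i^\top\mathbf X+k_i. \tag{1}$$

Up to and including Theorem 1 we use only this form, so $\mathbf X$ may lie in any $\mathbb R^m$ and the coefficients may be arbitrary. Call $\mathbf X$ *admissible* if no depth $d_i(\mathbf X)$ is zero. We compare the candidate with all admissible points, which include those in front of the cameras.

**The change in the residuals.** At an admissible candidate $\mathbf X_0$, put

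$$r_i=e_i(\mathbf X_0),\qquad g_i=\frac{\mathbf c_i}{d_i(\mathbf X_0)},\qquad J_i=\frac{A_i^\top-r_i\mathbf c_i^\top}{d_i(\mathbf X_0)}. \tag{2}$$

Here $J_i$ is the Jacobian of $e_i$, and $g_i$ is the gradient of $\log|d_i|$. For an admissible $\mathbf X=\mathbf X_0+h$, write $u_i=e_i(\mathbf X)-r_i$ and $\delta_i=g_i^\top h$. Then $1+\delta_i=d_i(\mathbf X)/d_i(\mathbf X_0)\neq0$, and clearing the denominator gives the exact identity

$$(1+\delta_i)\,u_i=J_ih. \tag{3}$$

Symbols without an index denote stacks over all measurements. A subscript $B$ keeps the measurements in a set $B$ and replaces the others by zero. Let $\epsilon=\|r\|$ and $G=J^\top J$. We have

$$F(\mathbf X)-F(\mathbf X_0)=\|u\|^2+2r^\top u. \tag{4}$$

Borrowing a term from rigidity theory [5], call $s=(s_i)$ a *stress on $B$* if it vanishes outside $B$ and $J^\top s=0$. The point $\mathbf X_0$ is stationary exactly when $r$ is a stress.

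**Sensitivity of the depth ratios.** Let $\kappa_B$ be the least nonnegative number such that

$$|(g_i-g_l)^\top h|\le\kappa_B\|J_Bh\|\qquad\text{for all }h\text{ and all }i,l\in B. \tag{5}$$

If there is none, put $\kappa_B=\infty$, with the convention $0\cdot\infty=0$. Write $\kappa$ when $B$ contains all measurements. For nonsingular $G$,

$$\kappa^2=\max_{i,l}\,(g_i-g_l)^\top G^{-1}(g_i-g_l).$$

**A bound on the cross term.** If all the $\delta_i$ were equal, (3) would make $u$ orthogonal to every stress. The following lemma bounds the deviation from this. It has the form of Federer's inequality for sets of positive reach [7, Theorem 4.18]. What matters here is that its constant is determined at $\mathbf X_0$.

**Lemma 1** *If $s$ is a stress on $B$, then for every admissible $\mathbf X$,*

$$2|s^\top u|\le\kappa_B\|s\|\,\|u_B\|^2. \tag{6}$$

*Proof* We may assume $\kappa_B<\infty$ and $u_B\ne0$. By (3), $y=J_Bh$ is nonzero. Let $\mu$ be the midpoint of the range of $1+\delta_i$ over $i\in B$. By (3) and (5),

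$$\|y-\mu u_B\|\le\tfrac12\max_{i,l\in B}|\delta_i-\delta_l|\;\|u_B\|\le\tfrac12\kappa_B\|y\|\,\|u_B\|.$$

The left side is at least $\|y\|\sin\phi$, where $\phi$ is the angle between $y$ and $u_B$. Hence $\sin\phi\le\kappa_B\|u_B\|/2$. Since $s$ is orthogonal to $y$, we have $|s^\top u|\le\|s\|\,\|u_B\|\sin\phi$, and (6) follows. □

Now take $s=r$ and substitute in (4). Since $u=0$ implies $Jh=0$, we obtain the basic test.

**Theorem 1** *Let $\mathbf X_0$ be a stationary point of a cost of the form (1), with $F(\mathbf X_0)=\epsilon^2$. Suppose that $\epsilon\kappa\le1$, or equivalently*

$$G\succeq\epsilon^2(g_i-g_l)(g_i-g_l)^\top\qquad\text{for all }i,l. \tag{7}$$

*Then $F(\mathbf X)-F(\mathbf X_0)\ge(1-\epsilon\kappa)\|u\|^2$ for all admissible $\mathbf X$, so $\mathbf X_0$ is a global minimum. It is the only one if $\epsilon\kappa<1$ and $G$ is nonsingular.* □

**Meaning for triangulation.** Suppose the depths of $\mathbf X_0$ lie in $[d_{\min},d_{\max}]\subset(0,\infty)$. Let $\vartheta^2$ be the minimum, over all directions, of the mean squared sine of the angles between that direction and the rays $\mathbf X_0-\mathbf C_i$. The kernel of $J_i$ is the direction of the $i$-th ray, and both its singular values are at least $1/d_{\max}$. Thus $G\succeq(N\vartheta^2/d_{\max}^2)I$, while $\|g_i-g_l\|\le2/d_{\min}$. So (7) holds whenever the root-mean-square residual satisfies

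$$\frac{\epsilon}{\sqrt N}\le\frac{\vartheta\,d_{\min}}{2\,d_{\max}},$$

however many views there are.

## 3 General Linear-Fractional Cost Functions

Theorem 1 applies to every cost of the form (1). These are the SOCP-type costs of [10, Section 4], where resectioning, homography estimation and reconstruction with known rotations or a known plane are put in this form.

### 3.1 Sharpness

The test uses only $\epsilon$, $G$ and the depth functions. No weaker condition on these data is sufficient.

**Proposition 1** *Let $\mathbf X_0$ be stationary, with $G$ nonsingular and $\epsilon\kappa>1$. There is a cost of the form (1), with the same depth functions, for which $\mathbf X_0$ is stationary with the same $\epsilon$ and $G$, but is not a local minimum.*

*Proof* Choose $h$ and $a\ne b$ with $\|Jh\|=1$ and $\delta_a-\delta_b=\kappa$. Let $z_a,z_b$ be unit vectors supported on measurements $a$ and $b$. Since $r\perp Jh$, there is an orthogonal matrix $Q$ with

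$$QJh=(z_a+z_b)/\sqrt2,\qquad Qr=\epsilon(z_a-z_b)/\sqrt2.$$

Define $e_i'(\mathbf X_0+x)=(Qr)_i+(QJ)_ix/(1+g_i^\top x)$. These residuals have the required form, with value $Qr$ and Jacobian $QJ$ at $\mathbf X_0$. Their cost at $\mathbf X_0+th$ is

$$\frac12\Big(\epsilon+\frac t{1+t\delta_a}\Big)^2+\frac12\Big(\epsilon-\frac t{1+t\delta_b}\Big)^2=\epsilon^2+(1-\epsilon\kappa)t^2+O(t^3).\qquad\square$$

### 3.2 Splitting the Residual

To go further we use the way the error is distributed. Let $s^B$ be a stress on $B$, for each $B$ in a finite family of sets of measurements, with repetitions allowed. Define the *load* on measurement $i$ and the *remainder* by

$$\lambda_i=\sum_{B\ni i}\kappa_B\|s^B\|,\qquad z=r-\sum_Bs^B.$$

Applying Lemma 1 to each stress in (4) gives

$$F(\mathbf X)-F(\mathbf X_0)\ge\sum_i\big((1-\lambda_i)\|u_i\|^2+2z_i^\top u_i\big). \tag{8}$$

Minimizing each term over $u_i$ proves the general theorem.

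**Theorem 2** *Let $\mathbf X_0$ be admissible for a cost of the form (1). If $r=\sum_Bs^B$ and every load is at most $1$, then $\mathbf X_0$ is a global minimum. For an arbitrary remainder, if every load is less than $1$, then*

$$F(\mathbf X_0)-\inf F\le\sum_i\frac{\|z_i\|^2}{1-\lambda_i}.\qquad\square$$

The second statement covers candidates that are only approximately stationary.

### 3.3 Algorithm

1. **Linearizing.** Compute (2) at the candidate, fixing any gauge freedom.
2. **Testing the whole problem.** If $G$ is nonsingular, factor $G=LL^\top$. Then $\kappa$ is the diameter of the set of points $L^{-1}g_i$. Accept a stationary candidate if $\epsilon\kappa\le1$. For time linear in $N$, use twice the largest distance from one of these points, which overestimates $\kappa$ by at most a factor of two.
3. **Testing groups.** If this fails, choose a family of sets $B$ and minimize the largest load subject to $\sum_Bs^B=r$. This is one second order cone program. For sequences, the explicit stresses (12) below may be used instead.

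## 4 Projective Coordinates and the Convexity Test

Theorem 3 of [10] reads as follows. Suppose that $\|e_i\|\le\tau_i$ and $0\le L_i\le\alpha/d_i\le U_i$ on a convex region $\mathcal D$, for some positive function $\alpha$. Then $F$ is convex on $\mathcal D$ if

$$\sum_i\big(L_i^2A_iA_i^\top-9U_i^2\tau_i^2\,\mathbf c_i\mathbf c_i^\top\big)\succeq0. \tag{9}$$

For verification one takes $\tau_i=\epsilon$, and tries several functions $\alpha$ and projective frames.

Our test needs no such search. A projective change of coordinates that keeps $\mathbf X_0$ finite preserves the functions $e_i$ and multiplies all depths by a common factor. Since (5) compares the differential of $\log|d_i/d_l|$ with that of $e_B$, the chain rule shows that $\kappa_B$ is unchanged.

**Theorem 3** *Let $\mathbf X_0\in\mathcal D$ be stationary.*

*(a) If (9) holds in some projective frame, for some $\alpha$ and with all $\tau_i\ge\epsilon$, then $\epsilon\kappa\le1/\sqrt2$. If moreover every term of the cost occurs $k$ times, then $\epsilon\kappa\le1/\sqrt{2k}$.*

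*(b) For arbitrary bounds $\tau_i$, condition (9) implies*

$$\sum_i\frac{A_iA_i^\top-(3\tau_i^2+6\|r_i\|^2)\,\mathbf c_i\mathbf c_i^\top}{d_i(\mathbf X_0)^2}\succeq0. \tag{10}$$

*Condition (10) alone implies $F(\mathbf X)\ge F(\mathbf X_0)$ for every admissible $\mathbf X$ with $\|e_i(\mathbf X)\|\le\tau_i$ for all $i$.*

*Proof* Put $a_i=A_i^\top h/d_i(\mathbf X_0)$, so that $J_ih=a_i-\delta_ir_i$. Since $L_i\le\alpha(\mathbf X_0)/d_i(\mathbf X_0)\le U_i$, condition (9) gives

$$\|a\|^2\ge9\sum_i\tau_i^2\delta_i^2\qquad\text{for every }h.$$

As $\|r_i\|\le\tau_i$, this implies (10).

In case (a) it follows that $\|Jh\|\ge3\epsilon\|\delta\|-\epsilon\|\delta\|=2\epsilon\|\delta\|$. Also $\|\delta\|^2\ge k(\delta_i-\delta_l)^2/2$, where $k=1$ is always allowed. These two inequalities prove (a).

For the last statement, let $p^2=\sum\tau_i^2\delta_i^2$ and $q^2=\sum\|r_i\|^2\delta_i^2$, with $p,q\ge0$. Condition (10) gives $\|a\|^2\ge3p^2+6q^2\ge(p+2q)^2$. By (3), $u_i=a_i-\delta_ie_i(\mathbf X)$, so $\|u\|\ge\|a\|-p\ge2q$. By (3) and stationarity, $r^\top u=-\sum\delta_ir_i^\top u_i\ge-q\|u\|$. Hence (4) is nonnegative. □

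Repeating every measurement $k$ times does not change $\epsilon\kappa$. Thus any instance with $0<\epsilon\kappa\le1$, repeated often enough, passes our test and fails that of [10] for every $\alpha$ and every frame. Part (b) shows that the depth bounds are unnecessary for verification even when residual bounds smaller than $\epsilon$ are available.

## 5 Multiple View Reconstruction

Let measurement $i$ be an image $\mathbf x_i$ of point $\mathbf X_j$ in a calibrated camera with rotation $R_l$ and centre $\mathbf C_l$. Its residual is

$$e_i=\pi\big(R_l(\mathbf X_j-\mathbf C_l)\big)-\mathbf x_i,\qquad\pi(x,y,z)=(x/z,\;y/z).$$

The depth $d_i$ is the third coordinate of $R_l(\mathbf X_j-\mathbf C_l)$. The nonempty set $E_j$ of measurements of point $j$ is its *track*. A *reconstruction* $\mathbf X$ is a value of all the unknowns with every $d_i>0$.

With known rotations, the cost has the form (1). With unknown rotations, we vary $R_l$ as $\exp([\cdot]_\times)R_l$. We keep the notation $r,u,J$ and the definition of a stress, and (4) still holds.

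The *gauge transformations* are generated by translations and positive scalings, together with global rotations when the $R_l$ are unknown. Their derivatives are the *trivial motions*. A gauge transformation or trivial motion is determined by its effect on the camera and the point of one measurement.

A set $B$ is *$\gamma$-rigid* if $\|J_Bh\|\ge\gamma\|h\|$ for every displacement $h$ of the cameras and points in $B$ that is orthogonal to their trivial motions. This is a lower bound on a singular value of $J_B$.

**Definition 1** Let $K,\rho\ge1$ and $0<\gamma\le1$. A reconstruction is *$(K,\rho,\gamma)$-regular* if there are sets of cameras $W_1,\dots,W_T$, called *windows*, and an integer $n\ge1$ with the following properties.

1. Each camera lies in a nonempty run of consecutive windows and in no others. Each point $j$ is assigned to a window $t(j)$ containing all cameras that see it. Each track has at most $K$ measurements. The set $M_t$ of all measurements made by cameras of $W_t$ has at most $Kn$ elements.
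2. Each window $t$ has $n$ disjoint *patches* $P_{t1},\dots,P_{tn}$. A patch is a union of tracks of points assigned to $t$. It has at most $K$ measurements and involves every camera of $W_t$.
3. The *blocks* of window $t$ are the sets $P_{tb}\cup E_j$ with $t(j)=t$, and $P_{tb}\cup P_{t+1,b}$ if $t<T$. For each $t$ there is a unit of length in which these blocks are $\gamma$-rigid, and in which each measurement of $M_t\cup M_{t+1}$ has $d_i\ge1$ and $\|\mathbf X_j-\mathbf C_l\|\le\rho$. Here $M_{T+1}$ is empty.
4. (Required only for unknown rotations.) For two cameras of a patch, form the eight-point matrix [14] with rows $p^\top\otimes q^\top$. Here $p,q$ are the projections, with last coordinate $1$, of the points of the patch seen by both. Call the cameras *linked* if its eighth largest singular value is at least $\gamma$. The links of each patch connect its window.

Both $T$ and $n$ are unrestricted, and the scale may drift along the sequence. The case $T=1$ is that of a bounded number of cameras and arbitrarily many points.

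We record three consequences.

- Every patch is itself a block.
- A camera lies in at most $K$ windows, since each such window accounts for at least $n$ of its measurements.
- The blocks cover all measurements, and any two are joined by a chain of overlapping blocks. Hence the kernel of $J$ consists of the trivial motions.

**Constructing local stresses.** Let $\mathbf X_0$ be regular and stationary, and let $\sigma=\max_i\|r_i\|$. Consider the linear forms

$$\varphi_j(h)=\sum_{i\in E_j}r_i^\top J_ih,\qquad\psi_t=\sum_{t(j)\le t}\varphi_j.$$

They vanish on trivial motions. Stationarity in $\mathbf X_j$ shows that $\varphi_j$ depends only on cameras of $W_{t(j)}$. Stationarity also gives $\psi_t=-\sum_{t(j)>t}\varphi_j$. Thus $\psi_0=\psi_T=0$, and by property 1 each other $\psi_t$ depends only on cameras of $W_t\cap W_{t+1}$.

Let $\varphi$ be any linear form that depends only on cameras of $W_t$ and vanishes on trivial motions. Since $P_{tb}$ is rigid, there is a shortest vector $S_{tb}\varphi$ supported on $P_{tb}$ such that $(S_{tb}\varphi)^\top Jh=\varphi(h)$ for all $h$. It is linear in $\varphi$ and independent of the unit of length. In the unit of window $t$, its norm is at most $\|\varphi\|/\gamma$.

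Let $\beta\ge1$ bound $\|J_i\|$ for the measurements and units in property 3. The derivative of $e_i$ with respect to $(\mathbf X_j,\mathbf C_l)$ has norm $\sqrt2\|\mathbf X_j-\mathbf C_l\|/d_i^2$, and that with respect to the rotation has norm at most $\rho^2$. So we may take $\beta=\sqrt2\rho$ for known rotations and $\beta=2\rho^2$ otherwise. Only the measurements in $M_t$ depend on cameras of $W_t$. Therefore, for $t(j)=t$,

$$\|S_{tb}\varphi_j\|\le\frac\beta\gamma\sum_{i\in E_j}\|r_i\|,\qquad\|S_{tb}\psi_t\|,\ \|S_{tb}\psi_{t-1}\|\le\frac\beta\gamma\sum_{i\in M_t}\|r_i\|. \tag{11}$$

Define

$$s^{jb}=\frac{r_{E_j}-S_{t(j),b}\,\varphi_j}{n},\qquad\tilde s^{tb}=\frac{S_{tb}\psi_t-S_{t+1,b}\psi_t}{n}\quad(t<T). \tag{12}$$

**Lemma 2** *The vectors (12) are stresses on the blocks $P_{t(j),b}\cup E_j$ and $P_{tb}\cup P_{t+1,b}$ respectively, and their sum is $r$. Denoting them collectively by $s^B$, we have for every measurement $i$*

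$$\sum_{B\ni i}\|s^B\|\le8\beta K\sigma/\gamma. \tag{13}$$

*Proof* The two terms of each numerator represent the same linear form, so their difference is a stress. Since $\sum_{t(j)=t}\varphi_j=\psi_t-\psi_{t-1}$, the first family sums to

$$r-\frac1n\sum_{t,b}S_{tb}(\psi_t-\psi_{t-1}).$$

The second family sums to the subtracted term.

By (11), $\|s^{jb}\|\le2\beta\sigma|E_j|/(\gamma n)$ and $\|\tilde s^{tb}\|\le2\beta K\sigma/\gamma$. A measurement lies in the $n$ blocks indexed by its own point, which contribute at most $2\beta K\sigma/\gamma$. If it belongs to a patch $P_{tb}$, it also lies in the blocks indexed by $(j,b)$ with $t(j)=t$. These contribute at most the same amount, since their tracks are disjoint subsets of $M_t$. Finally, it lies in at most two blocks of the second kind. □

**Bounding the loads.** Suppose the rotations are known. A trivial motion changes neither $J_Bh$ nor any difference $\delta_i-\delta_l$. On a block, $\|g_i\|=\sqrt2/d_i\le\sqrt2$, so $\kappa_B\le2\sqrt2/\gamma$. By (13), every load is at most $32K\rho\sigma/\gamma^2$.

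If this is less than $1$, then (8) shows that $F(\mathbf X)\le F(\mathbf X_0)$ forces $u=0$. By (3), $h$ is then a trivial motion, so $\mathbf X$ is a translated and scaled copy of $\mathbf X_0$. We have proved the following.

**Theorem 4** *With known rotations, let $\mathbf X_0$ be a $(K,\rho,\gamma)$-regular stationary reconstruction such that*

$$\max_i\|r_i\|<\frac{\gamma^2}{32K\rho}.$$

*Then the stresses (12) pass the test of Theorem 2, and $\mathbf X_0$ is the unique global minimum up to gauge.* □

For fixed $K$, and given the windows and patches, computing the stresses and their loads takes $O(nN)$ operations.

The next theorem allows unknown rotations. It also shows that small noise produces a solution with small residuals, however long the sequence. Its two parts are proved in Appendices A and B.

**Theorem 5** *There are positive constants $\sigma_0,\sigma_1,\Lambda$, depending only on $K,\rho,\gamma$, such that the following hold with rotations either known or unknown. Minima are taken over all reconstructions with positive depths.*

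*(a) A $(K,\rho,\gamma)$-regular stationary reconstruction with all residuals at most $\sigma_0$ is the unique global minimum up to gauge.*

*(b) Suppose that each measurement is within $\sigma\le\sigma_1$ of the corresponding projection of a $(K,\rho,\gamma)$-regular reconstruction. Then a global minimum exists and is unique up to gauge. It is $(K,2\rho,\gamma/2)$-regular, its residuals are at most $\Lambda\sigma$, and it satisfies the hypothesis of (a) for these regularity constants. With known rotations it also satisfies that of Theorem 4.*

## 6 Examples

**Two views.** Take calibrated cameras with projections $(X/Z,\,Y/Z)$ and $(-Z/X,\,(Y-1)/X)$. Let the measurements be $(1+a,0)$ and $(-1-a,-1)$, with $a>0$. At $\mathbf X_0=(1,0,1)$,

$$r=(-a,0,a,0),\qquad Jh=(h_X-h_Z,\ h_Y,\ h_X-h_Z,\ h_X+h_Y),\qquad\delta_1-\delta_2=h_Z-h_X.$$

So $\mathbf X_0$ is stationary, $\kappa=1/\sqrt2$ and $\epsilon\kappa=a$. Along the curve $(1,0,1/p)$ the cost is $(p-1-a)^2+(1/p-1-a)^2$, whose second derivative at $p=1$ is $4(1-a)$. Hence Theorem 1 accepts $\mathbf X_0$ exactly when it is a global minimum.

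**A straight sequence.** Place cameras with known, identity rotations at $(t,0,0)$ for $1\le t\le T+2$. Let $W_t=\{t,t+1,t+2\}$, with one patch consisting of the two points $(t+1,\pm1,1)$ seen by these three cameras.

Two of the cameras and the two points form a skew quadrilateral. A displacement that preserves the viewing directions changes each side by a multiple of itself. The four sides satisfy only one linear relation, so the multiples are equal and the displacement is trivial. Successive quadrilaterals share two vertices, so all blocks are rigid. There are only two shapes of block. The scene is therefore $(18,2,\gamma)$-regular with $\gamma$ independent of $T$.

A patch has 12 residual coordinates and a Jacobian of rank $15-4=11$, so it carries a nonzero stress. Choose the data so that the residual is the same small stress on every patch. Theorem 4 verifies this stationary point for every $T$.

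On the other hand, $\epsilon$ grows like $\sqrt T$. Moving one point in depth shows that $\kappa$ is bounded below independently of $T$. For large $T$ the test of Theorem 1 therefore fails, and by Theorem 3(a) so does the procedure of [10].

**A closed loop.** We show that no residual threshold depending only on $K,\rho,\gamma$ exists if window indices are read cyclically, even for known rotations.

Let $Q$ be the rotation by $\theta=2\pi/T$ about the $Y$-axis, and give camera $t$ the rotation $Q^{-t}$, for $0\le t<T$. Put

$$w_0=(1,0,0),\qquad Z_\pm=(1,\pm1,1),\qquad\Gamma(x)=w_0+\mu Qx,\quad\mu>1.$$

For $k=0,1,2$, let the measurement of point $(t,\pm)$ in camera $t+k \pmod T$ be $\pi(Q^{-k}(Z_\pm-\Gamma^k(0)))$.

The spiral $\mathbf C_t=\Gamma^t(0)$, $\mathbf X_{t\pm}=\Gamma^t(Z_\pm)$ fits all measurements except the six that close the loop. For those, its projections are $\pi(Q^{-k}(Z_\pm-\Gamma^{k-T}(0)))$. As $T\to\infty$ with $\mu$ fixed, $\Gamma^{k-T}(0)\to-w_0/(\mu-1)$. So for large $T$ the spiral has positive depths and bounded cost.

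Now consider symmetric reconstructions $\mathbf C_t=Q^t\mathbf C_0$, $\mathbf X_{t\pm}=Q^t\mathbf X_{0\pm}$. Relative to $\mathbf C_0$, the first three cameras are at $0$, $w$ and $w+Qw$, with $w$ in the $XZ$-plane. Fix the scale by $\|w\|=1$. The cost is $T\Phi$, where $\Phi$ is a smooth function of $w$, of $\mathbf X_{0\pm}-\mathbf C_0$, and of the parameters $(\theta,\mu)$.

At $(\theta,\mu)=(0,1)$, the function $\Phi$ has a nondegenerate minimum of value zero at $(w_0,Z_\pm)$, by the previous example. The implicit function theorem continues it to a stationary point of $\Phi$ for nearby parameters. This point is stationary for the full cost by symmetric criticality [16]: the cyclic symmetry is orthogonal and preserves the cost, so the gradient at a symmetric point is symmetric.

For $\theta=0$ and $\mu>1$, the stationary value of $\Phi$ is positive. Otherwise the quadrilateral argument would make the ratio of successive baselines $\mu$, whereas it is $1$.

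Fix $\mu$ close to $1$ and let $T\to\infty$. We obtain cyclically regular stationary points, with fixed regularity constants and residuals as small as we wish, whose cost tends to infinity. For large $T$ they are not global minima.

## Appendix A: Unknown Rotations

In both appendices, constants in $O(\cdot)$ depend only on $K,\rho,\gamma$, and a block is measured in the unit of its window. We need a replacement for Lemma 1. It comes from the following stability statement, which holds for known or unknown rotations.

**Lemma 3** *There is $\eta_0>0$, depending only on $K,\rho,\gamma$, with this property. Let $B$ be a block of a regular reconstruction $\mathbf X_0$, and let $\mathbf X$ be a reconstruction with $\|u_B\|\le\eta_0$. After a gauge transformation, $\mathbf X$ differs from $\mathbf X_0$ by $O(\|u_B\|)$ on the cameras and points of $B$.*

*Proof* Otherwise there is a sequence of triples $(B,\mathbf X_0,\mathbf X)$ with $u_B\to0$, such that in the $k$-th triple no gauge transformation brings $\mathbf X$ within $k\|u_B\|$ of $\mathbf X_0$. Discard everything outside $B$.

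A block has at most $2K$ measurements. Its camera–point graph is connected, since otherwise one component could be translated independently. After translating and passing to a subsequence, we may therefore assume that the incidences and links are fixed, and that $\mathbf X_0$ converges to some $\mathbf X_*$ satisfying the same bounds. The projections of $\mathbf X$ converge to those of $\mathbf X_*$.

*Rotations.* This step is needed only when they are unknown. Consider two linked cameras, with relative rotation $Q_*$ and unit baseline $f_*$ in $\mathbf X_*$. Their baseline is nonzero, since otherwise every $[f]_\times Q_*$ would give a null vector of an eight-point matrix of rank at least eight.

Let $Q,f$ be the corresponding quantities for $\mathbf X$, with $f$ an arbitrary unit vector if the baseline vanishes. Each common point, with projections $p,q$ in $\mathbf X$, gives a relation

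$$\alpha_1q=\alpha_2Qp+\alpha_3f,\qquad\alpha_1,\alpha_2,\alpha_3\ge0,\qquad\alpha_1+\alpha_2+\alpha_3=1.$$

Pass to a subsequence on which $(Q,f)$ converges to some $(Q',f')$ and all these coefficients converge. The limiting relations give $q^\top[f']_\times Q'p=0$ for the projections of $\mathbf X_*$. By the rank condition, $[f']_\times Q'$ is proportional to $[f_*]_\times Q_*$. The factorization theorem for essential matrices [12, Section 9.6] then gives

$$(Q',f')=(Q_*,\pm f_*)\quad\text{or}\quad(HQ_*,\pm f_*),\qquad H=2f_*f_*^\top-I.$$

Points on the baseline all give the same row of the eight-point matrix, so some common point of $\mathbf X_*$ is off it. For that point, $Q_*p$ and $f_*$ are independent, as are $HQ_*p$ and $f_*$. Its relation is thus unique up to scale in each case. For $(Q_*,f_*)$ its coefficients are positive. Substituting $Q_*p=-HQ_*p+2(f_*^\top Q_*p)f_*$ shows that for $(HQ_*,\pm f_*)$ the first two coefficients have opposite signs. This contradicts the limiting relation, so $Q'=Q_*$.

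The links connect all cameras of $B$. Indeed, if $B=P_{tb}\cup P_{t+1,b}$, the two patches have no common point, so by connectedness they share a camera. After a global rotation, all rotations of $\mathbf X$ therefore converge to those of $\mathbf X_*$.

*Positions.* Translate and scale $\mathbf X$ so that its vector of centres and points has centroid zero and norm one, and pass to a limit. In the limit, each vector $\mathbf X_j-\mathbf C_l$ of a measurement is a nonnegative multiple of the corresponding vector in $\mathbf X_*$.

Regarded as a displacement of $\mathbf X_*$ with no rotational part, this limit lies in the kernel of $J_B$. By rigidity it is a translate of a multiple of the position vector of $\mathbf X_*$. The multiple is nonnegative, and it is nonzero by the normalization. Hence, after gauge transformations, $\mathbf X\to\mathbf X_*$.

*Rate.* Consider the map that takes a gauge transformation, and a displacement $h$ orthogonal to the trivial motions at $\mathbf X_0$, to the transform of $\mathbf X_0+h$. Its derivative at the identity and $h=0$ is invertible. Apply the inverse function theorem with $\mathbf X_0$ as a parameter near $\mathbf X_*$. After a further gauge transformation, $\mathbf X=\mathbf X_0+h$ for such an $h$, and $h\to0$.

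Now $u_B=J_Bh+O(\|h\|^2)$ and $\|J_Bh\|\ge\gamma\|h\|$. Eventually $\|h\|\le2\|u_B\|/\gamma$, a contradiction. □

**Proof of Theorem 5(a).** For every stress $s$ on a block $B$ and every reconstruction $\mathbf X$,

$$|s^\top u|=O(\|s\|\,\|u_B\|^2). \tag{14}$$

When $\|u_B\|$ is below a small constant, this follows from Lemma 3, since $u_B=J_Bh+O(\|h\|^2)$ and $s^\top J_Bh=0$. Otherwise it follows from the Cauchy–Schwarz inequality.

Summing (14) over the stresses of Lemma 2 gives $|r^\top u|=O(\sigma)\|u\|^2$, where $\sigma=\max_i\|r_i\|$. For $\sigma$ below a suitable $\sigma_0$, (4) yields

$$F(\mathbf X)-F(\mathbf X_0)\ge\tfrac12\|u\|^2. \tag{15}$$

If $u=0$, Lemma 3 gives for each block a gauge transformation taking $\mathbf X$ to $\mathbf X_0$ there. These agree on overlapping blocks, so they are all the same. □

## Appendix B: Bounded Noise

We prove Theorem 5(b) by following a stationary point as the noise is increased from zero. Let $\bar{\mathbf X}$ be the given regular reconstruction, and let $\nu$ be the measurements minus its projections. For a reconstruction $\mathbf X$, let $v$ be its projections minus those of $\bar{\mathbf X}$, so that its residual is $r=v-\nu$. Write $|v|_\infty=\max_i\|v_i\|$ and

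$$\mathcal U=\{\mathbf X:|v|_\infty\le\eta\},$$

where $\eta$ is a small constant to be fixed. We assume $|\nu|_\infty\le\sigma\le\eta$.

**Regularity is preserved.** Let $\mathbf X\in\mathcal U$. By Lemma 3, each block of $\mathbf X$ is within $O(\eta)$ of that of $\bar{\mathbf X}$ after a gauge transformation. In particular, the ratio $d_i(\mathbf X)/d_i(\bar{\mathbf X})$ varies by a factor $1+O(\eta)$ on each block.

The measurements of $M_t\cup M_{t+1}$ belong to points assigned to windows within distance $K$ of $t$. They are therefore joined by chains of $O(1)$ overlapping blocks, and the ratio varies by a factor $1+O(\eta)$ on this set too. Choose the unit of window $t$ for $\mathbf X$ so that the least of these ratios is $1$. The distances and singular values in Definition 1 then change by $O(\eta)$.

For small $\eta$, every member of $\mathcal U$ is thus $(K,2\rho,\gamma/2)$-regular. Chaining through all the blocks bounds every depth ratio, by a constant that may depend on the scene. Hence $\mathcal U$ is compact modulo gauge.

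**Lemma 4** *If $\eta$ is a sufficiently small constant, every stationary $\mathbf X\in\mathcal U$ satisfies $|v|_\infty=O(\sigma)$.*

*Proof* We use exponential weights, a standard device for localizing energy estimates. Fix a window $t_0$ and put $\omega_t=\exp(-a|t-t_0|)$, where $0<a\le1/K$. Give each measurement the weight of the window to which its point is assigned, and each block the weight of its window. Write $\|v\|_\omega^2=\sum_i\omega_i\|v_i\|^2$.

Form the stresses (12) at $\mathbf X$. The weight of a block differs from that of one of its measurements only on the second patch of $P_{tb}\cup P_{t+1,b}$. Therefore

$$\sum_B\omega_Bs^B=(\omega_ir_i)_i+z,\qquad z=\frac1n\sum_{t<T}\sum_b(\omega_{t+1}-\omega_t)\,S_{t+1,b}\psi_t.$$

The terms of $z$ have disjoint supports. By (11), the Cauchy–Schwarz inequality and $|M_t|\le Kn$,

$$\sum_i\frac{\|z_i\|^2}{\omega_i}=O(a^2)\sum_t\omega_t\sum_{i\in M_t}\|r_i\|^2=O(a^2)\|r\|_\omega^2.$$

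The last step holds because a measurement lies in at most $K$ sets $M_t$, all with $t$ within distance $K$ of its own window.

Apply (14) at $\mathbf X$, with $\bar{\mathbf X}$ as the competing reconstruction. With (13) and $|r|_\infty\le2\eta$, it gives $|\sum_B\omega_B(s^B)^\top v|=O(\eta)\|v\|_\omega^2$. Consequently

$$\|v\|_\omega^2=\sum_i\omega_i(r_i+\nu_i)^\top v_i\le O(\eta)\|v\|_\omega^2+O(a)\|r\|_\omega\|v\|_\omega+\|\nu\|_\omega\|v\|_\omega.$$

Fix $a$ and $\eta$ so that both coefficients are at most $1/4$. Using $\|r\|_\omega\le\|v\|_\omega+\|\nu\|_\omega$, we get

$$\|v\|_\omega\le3\|\nu\|_\omega=O(\sigma\sqrt n).$$

The $n$ patches of window $t_0$ are disjoint and have weight $1$. So one of them, $P=P_{t_0b}$, has $\|v_P\|=O(\sigma)$.

Now let $j$ be any point assigned to $t_0$. By (12),

$$\|r_{E_j}\|^2=(ns^{jb})^\top v+(S_{t_0b}\varphi_j)^\top v_P-r_{E_j}^\top\nu.$$

Both $ns^{jb}$ and $S_{t_0b}\varphi_j$ have norm $O(\|r_{E_j}\|)$, by (11). Applying (14) to the first term gives $\|r_{E_j}\|=O(|v|_\infty^2+\sigma)$. Since $t_0$ and $j$ were arbitrary, $|v|_\infty\le O(\eta)|v|_\infty+O(\sigma)$. Decreasing $\eta$ once more completes the proof. □

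**Proof of Theorem 5(b).** By Lemma 4 there is $\Lambda$ such that stationary points in $\mathcal U$ have $|v|_\infty\le\Lambda\sigma$ and $|r|_\infty\le\Lambda\sigma$. Choose $\sigma_1\le\eta$ so that $\Lambda\sigma_1$ is less than $\eta$, and less than the thresholds of Theorems 4 and 5(a) for $(K,2\rho,\gamma/2)$.

Consider the set of $\xi\in[0,1]$ for which the problem with noise $\xi\nu$ has a stationary point in $\mathcal U$. It contains $0$, and it is closed by compactness.

It is also open. Such a stationary point has $|v|_\infty<\eta$. By (15) its Hessian dominates $J^\top J$, and so is positive definite on the orthogonal complement of the trivial motions. For nearby $\xi$, the implicit function theorem gives a point of $\mathcal U$ that is stationary on this slice. By gauge invariance it is stationary in all directions.

The set therefore contains $\xi=1$, and Theorem 5(a) applies to the resulting point. □

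## 7 Conclusion

For sums of squared linear-fractional residuals, first derivatives at a stationary point are enough to verify every solution that the convexity procedure of [10] verifies, and more. Splitting the residual into local stresses removes the dependence on problem size for regular open sequences. Under the eight-point condition, it also covers unknown rotations.

We have not run the tests on image data. The constant in Theorem 4 is a worst-case bound, and in practice one would compute the loads of Theorem 2 directly. The constants in Theorem 5 come from a compactness argument. Making them explicit, and finding the correct dependence on size for sequences with loops, remain open.
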